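# Optimal Rates for Subgradient Methods with Non-Martingale Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard analysis of the stochastic subgradient method assumes that each gradient error has mean zero given the past. Shuffled, correlated and deterministic data violate this assumption, although their errors still cancel over time. For smooth objectives, such cancellation is known to suffice. For nonsmooth objectives, the optimal rate was unknown even when the errors are orthogonal.

We determine this rate. If the errors over any $w$ consecutive rounds sum to at most $\varphi(w)$, with $\varphi$ concave, then the minimax error after $T$ queries is
$$\Theta\Big(\frac{D}{\sqrt T}\Big(G+\sum_{k=0}^{\lceil\log_2T\rceil}\frac{\varphi(2^k)}{2^{k/2}}\Big)\Big),$$
where $D$ is the diameter of the domain and $G\ge\varphi(1)$ bounds the gradients. Ordinary projected SGD attains it. For orthogonal noise of size $\sigma$, the rate is $\Theta(D(G+\sigma\log T)/\sqrt T)$, so dropping the martingale assumption costs exactly one logarithm.

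As an application, $K$ epochs of SGD on $n$ nonsmooth convex functions in $\mathbb R^d$, shuffled only once, have error $\tilde O(\sqrt{d/(nK)})$. The minimax rate also extends to adversarial online losses. There gradient descent provably fails to attain it, and a nested Lookahead algorithm succeeds.

## 1 Introduction

Stochastic gradient descent (SGD) is the basic method for minimizing a convex function from noisy first-order information. In each round, a learner queries a point $x_t$ and receives a subgradient corrupted by an error $\xi_t$. After $T$ rounds, the average query is within $O(1/\sqrt T)$ of optimal, even if the function is nonsmooth (Nemirovski and Yudin, 1983).

The proof combines a regret inequality, which holds for arbitrary errors, with the identity $\mathbb E\langle\xi_t,x_t-x^*\rangle=0$ (see Bottou et al., 2018, Inset 4.3). The identity holds when the errors form a martingale difference sequence, but in practice they often do not. If a data set is shuffled once and then read repeatedly, every error after the first epoch is determined by the past. The same can happen with pairwise independent samples generated from a short seed.

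In these examples the errors still cancel: their sum over a window is much smaller than its length. Conditions of this kind have supported asymptotic convergence theorems since Kushner and Clark (1978), and Lu et al. (2022) derive finite-time rates from them for smooth objectives. Smoothness lets one treat a window of steps as a single approximate gradient step. A subgradient, however, can change completely after one step. This leaves the following problem: *what is the best rate for nonsmooth convex optimization when the errors are only known to cancel?*

We start from an idea of Braverman et al. (2025) in online learning with budgets. They show by summation by parts that a slowly changing price assigns nearly the same cost to two spending patterns whose partial sums are close. For us, the iterate plays the role of the price, and the true and observed gradients are the two patterns.

Used directly on orthogonal errors, this gives the rate $T^{-1/4}$. The loss comes from allowing the iterates to travel a distance proportional to $w$ in $w$ steps. We use the idea at every time scale, and prove that the average distance traveled scales only as $\sqrt w$.

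### 1.1 Noise Profile and Results

We say that the noise has *profile* $\varphi$ if its sum over any $w$ consecutive rounds has root mean square at most $\varphi(w)$. Nothing else is assumed about its law. Our bounds depend on the profile through the single number
$$A=\sum_{k=0}^{\lceil\log_2T\rceil}\frac{\varphi(2^k)}{2^{k/2}}.$$

**Theorem 2 (restated, informal).** Projected SGD with a constant step size has expected error $O(D(G+A)/\sqrt T)$.

No other algorithm does better, whatever the shape of the profile.

**Theorem 5 (restated, informal).** For every concave profile with $\varphi(1)\le G$, every algorithm has expected error $\Omega(D(G+A)/\sqrt T)$ on some instance.

The table gives examples with $D=G=1$. The last row recovers the familiar rate for cyclic or delayed gradients.

| Profile $\varphi(w)$ | Example | Minimax error |
|---|---|---|
| $w^H$, $H<1/2$ | low-discrepancy noise | $T^{-1/2}$ |
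| $w^{1/2}$ | orthogonal noise | $T^{-1/2}\log T$ |
| $w^H$, $1/2<H\le 1$ | long-range dependence | $T^{H-1}$ |
| $\min\{w,\tau\}$, $\tau\le T$ | period or delay $\tau$ | $\sqrt{\tau/T}$ |

The logarithm in the second row remains necessary when the errors are exactly orthogonal on every run (Theorem 7). Our upper bound also permits noise that depends on the query point, which gives a result for sampling without replacement.

**Theorem 4 (restated, informal).** On an average of $n$ Lipschitz convex functions in $\mathbb R^d$, $K$ epochs of single-shuffle or reshuffled SGD have expected error $\tilde O(\sqrt{d/(nK)})$.

Finally, we let the true loss change adversarially. With profile $\sqrt w$, gradient descent then has regret $\Omega(T^{2/3})$ for every constant step size (Proposition 8). We repair it with an algorithm called `DyadicLookahead`.

**Theorem 9 (restated, informal).** `DyadicLookahead` has expected regret $O(D(G+A)\sqrt T)$ on the true losses, which is optimal.

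Both algorithms need a bound on the profile for tuning. The minimax lower bounds use dimension polynomial in $T$ and noise that depends on the queries.

## 2 Related Work

### 2.1 Optimization with Dependent Noise

Deterministic noise conditions for stochastic approximation were developed by Kushner and Clark (1978) and Chong et al. (1999), among others. The assumption closest to ours is that of Lu et al. (2022), who bound gradient errors averaged over windows and require smoothness. We know of no earlier statement of the nonsmooth minimax problem for general profiles.

Existing nonsmooth analyses work at one time scale. This is the period for incremental methods (Nedić and Bertsekas, 2001) and the mixing time for ergodic data (Duchi et al., 2012). Orthogonal noise need not have either. Kairouz et al. (2021) bound regret through the prefix sums of the noise. Section 3.3 explains why such bounds lose a polynomial factor here.

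For nonsmooth sampling without replacement, Shamir (2016) analyzes a single pass by uniform convergence. Over $K$ epochs, any order gives error $O(K^{-1/2})$. Koren et al. (2022) prove $O(n^{-1/4}K^{-1/2})$ for reshuffling, and $O((nK)^{-1/4})$ for a single shuffle when $K\le n$. Liu and Zhou (2025) give last-iterate bounds.

Up to logarithms, Theorem 4 improves the single-shuffle bounds when $d\ll\min\{n,\sqrt{nK}\}$ and the reshuffling bound when $d\ll\sqrt n$. It does not settle the dimension-free rate of shuffled SGD, which Koren et al. show can be worse than the rate with replacement.

### 2.2 Online Learning and Multiscale Arguments

Regret bounds for noisy gradients usually assume conditionally unbiased errors (Jun and Orabona, 2019). Braverman et al. (2025, 2026) measure the deviation of a spending pattern from even pacing by its partial sums, using the Earth Mover's and Kolmogorov distances respectively. Their subject is budget constraints rather than gradient noise.

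Several of our tools are borrowed.

- Dyadic decomposition underlies the Rademacher–Menshov inequality and the integral of Young (1936). A sum of the same form as $A$ appears in the maximal inequality of Peligrad and Utev (2005).
- Using an earlier iterate as the comparator is a device from last-iterate analysis (Shamir and Zhang, 2013).
- Lookahead is due to Zhang et al. (2019), and nested versions appear in Chavdarova et al. (2021) and Pushkin and Barba (2021). Our contribution there is the tuning and the regret guarantee.
- Our lower bounds modify the hard function of Nemirovski and Yudin (1983), with a random rotation as in Woodworth and Srebro (2016). The Hilbert matrix is the classical tool for showing that the Rademacher–Menshov logarithm is sharp.

## 3 Convex Optimization with Non-Martingale Noise

### 3.1 Problem Formulation and Assumptions

Let $X$ be a compact convex subset of a Euclidean space, with diameter at most $D>0$. In round $t\in[T]$, the learner chooses $x_t\in X$. She receives a subgradient $\hat g_t$ at $x_t$ of a convex *observed loss* $\hat f_t$, and is evaluated on a *true loss* $f_t$. The *noise* is the function $h_t=\hat f_t-f_t$.

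These objects may have any joint distribution. In particular, the noise may depend on the queries, including the current one. We assume that $\mathbb E\|\hat g_t\|^2\le G^2$.

In the *optimization problem*, every $f_t$ equals one continuous convex function $F$, with minimizer $x^*$ and minimum $F^*$. The learner outputs a point $\bar x\in X$, and her error is $F(\bar x)-F^*$. In the *online problem*, the $f_t$ are arbitrary and
$$\mathrm{Regret}=\sup_{u\in X}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$
In both problems, convexity of $\hat f_t$ gives
$$f_t(x_t)-f_t(u)\le\langle\hat g_t,x_t-u\rangle+h_t(u)-h_t(x_t).\tag{1}$$

The noise is *additive* if $h_t=\langle\xi_t,\cdot\rangle$. This covers the usual oracle that returns a true subgradient plus an error $\xi_t$.

### 3.2 The Noise Profile

Let $\rho=D/\sqrt T$. For an interval $I\subseteq[T]$, write $H_I=\sum_{t\in I}h_t$ and define
$$\Lambda(I)=\sup_{x,y\in X}\frac{|H_I(x)-H_I(y)|}{\max\{\|x-y\|,\rho\}}.$$
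This is at most the Lipschitz constant of $H_I$. For additive noise, $\Lambda(I)\le\|\sum_{t\in I}\xi_t\|$. The cutoff $\rho$ is needed only for the application in Section 5.2.

Let $\varphi$ be nondecreasing with $\varphi(1)>0$. The noise has *profile* $\varphi$ if
$$\mathbb E\,\Lambda(I)^2\le\varphi(|I|)^2\quad\text{for every interval }I\subseteq[T].$$
Throughout, we write
$$L=\lceil\log_2T\rceil,\qquad a_k=\frac{\varphi(2^k)}{2^{k/2}},\qquad A=\sum_{k=0}^La_k,\qquad\Gamma=G+A.$$
Note that $\varphi(2^L)\le\sqrt{2T}A$.

### 3.3 The Profile and the Earth Mover's Distance

Consider additive noise with partial sums $S_t$, and iterates that move at most $\eta G$ per round. Summation by parts, as in Braverman et al. (2025), gives
$$\sum_{t=1}^T\langle\xi_t,u-x_t\rangle=\langle S_T,u-x_T\rangle+\sum_{t<T}\langle S_t,x_{t+1}-x_t\rangle\le D\|S_T\|+\eta G\sum_{t<T}\|S_t\|.$$
The last sum is a vector version of the Earth Mover's Distance between the observed and true gradients.

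For orthogonal noise this sum can have order $T^{3/2}$, and tuning $\eta$ gives error $T^{-1/4}$. Applying the argument separately on windows of length about $1/\eta$ gives $T^{-1/3}$. Proposition 8 shows that this is the limit for any analysis of gradient descent that also covers changing losses. The next section goes further by using the fact that $F$ is fixed.

## 4 Algorithm `SGD`

Let $\Pi$ denote Euclidean projection onto $X$.

> **Algorithm 1: `SGD`**
>
> Choose any $x_1\in X$ and set $\eta=D/(\Gamma\sqrt T)$.
>
> For $t=1,\dots,T$, receive $\hat g_t$ and set $x_{t+1}=\Pi(x_t-\eta\hat g_t)$.
>
> Output $\bar x=\frac1T\sum_{t=1}^Tx_t$.

We first give a multiscale form of summation by parts. Fix a shift $\theta\in\{0,\dots,2^L-1\}$. For $0\le k\le L$, the *level-$k$ blocks* are the nonempty sets
$$[T]\cap\big(\theta+j2^k,\ \theta+(j+1)2^k\big],\qquad j\in\mathbb Z.$$
There are at most two blocks at level $L$, and only one if $\theta=0$. A level-$(k+1)$ block is either a level-$k$ block or the union of two consecutive level-$k$ blocks $J,J'$, with $J$ first. In the latter case, we call $(J,J')$ a *level-$k$ pair*.

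For a block $I$, let $s_I=x_{\min I}$ be its first iterate and let $\Delta_I=\|x_{\max I+1}-s_I\|$ be its displacement. Define
$$N_I=\sum_{\text{pairs }(J,J'):\ J\cup J'\subseteq I}\Lambda(J')\max\{\Delta_J,\rho\},$$
and let $N$ be the same sum over all pairs.

**Lemma 1.** *For any points $x_1,\dots,x_{T+1}\in X$, any block $I$ and any $u\in X$,*
$$\sum_{t\in I}\big(h_t(s_I)-h_t(x_t)\big)\le N_I,\qquad\sum_{t=1}^T\big(h_t(u)-h_t(x_t)\big)\le N+D\sum_{I'\text{ at level }L}\Lambda(I').$$

*Proof.* Denote the first sum by $E(I)$. It vanishes at level $0$. If $I=J\cup J'$ for a pair $(J,J')$, then $s_I=s_J$, so
$$E(I)=E(J)+E(J')+H_{J'}(s_J)-H_{J'}(s_{J'}).$$
Since $\|s_J-s_{J'}\|=\Delta_J$, the last difference is at most $\Lambda(J')\max\{\Delta_J,\rho\}$. Induction on the level proves the first claim. For the second, apply the first to each level-$L$ block $I'$ and add $H_{I'}(u)-H_{I'}(s_{I'})\le D\Lambda(I')$. ∎

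**Theorem 2.** *If the noise has profile $\varphi$, then `SGD` satisfies*
$$\mathbb E[F(\bar x)-F^*]\le\frac1T\sum_{t=1}^T\mathbb E[F(x_t)-F^*]\le\frac{7D(G+A)}{\sqrt T}.$$

*Proof.* The first inequality is Jensen's. For the second, we bound the error in terms of $N$, the displacements in terms of the error and $N$, and finally $N$ in terms of the displacements.

Draw $\theta$ uniformly and independently of the run. Put
$$R=\sum_t\mathbb E[F(x_t)-F^*],\qquad\nu=\frac{\eta\,\mathbb E N}{D^2}.$$
The profile assumption implies that $\nu$ is finite. Projection is nonexpansive, so (1) gives, for every $u\in X$,
$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2+\eta^2\|\hat g_t\|^2+2\eta\big(F(u)-F(x_t)+h_t(u)-h_t(x_t)\big).\tag{2}$$

*The error.* Sum (2) over all rounds with $u=x^*$ and apply Lemma 1. This yields
$$
\begin{aligned}
2\eta R&\le D^2+\eta^2G^2T+4\eta D\varphi(2^L)+2\eta\,\mathbb EN\\
&\le D^2\Big(1+\frac G\Gamma+\frac{4\sqrt2A}\Gamma+2\nu\Big)\le D^2(7+2\nu).
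\end{aligned}\tag{3}
$$

*The displacements.* Sum (2) over a level-$k$ block $I$ with $u=s_I$. Using $F(x_t)\ge F^*$, $|I|\le2^k$ and Lemma 1, we get
$$\Delta_I^2\le\eta^2\sum_{t\in I}\|\hat g_t\|^2+2\eta\,2^k\big(F(s_I)-F^*\big)+2\eta N_I.$$
For the block containing round $1$, use $\Delta_I^2\le D^2$ instead.

Each round $t\ge2$ starts a level-$k$ block with probability $2^{-k}$, independently of the run. Also, the quantities $N_I$ at one level sum to at most $N$. Hence
$$\mathbb E\sum_{I\text{ at level }k}\Delta_I^2\le D^2+\eta^2G^2T+2\eta R+2\eta\,\mathbb EN\le D^2(9+4\nu),$$
where the last step uses (3). There are at most $T$ level-$k$ pairs and $T\rho^2=D^2$, so
$$\mathbb E\sum_{\text{level-}k\text{ pairs}}\max\{\Delta_J,\rho\}^2\le D^2(10+4\nu).\tag{4}$$

*The noise.* For $k<L$, round $t$ starts the second member of a level-$k$ pair with probability at most $2^{-k-1}$. That member is then $[T]\cap[t,t+2^k)$. By the independence of $\theta$,
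$$\mathbb E\sum_{\text{level-}k\text{ pairs}}\Lambda(J')^2\le T2^{-k-1}\varphi(2^k)^2=\frac{Ta_k^2}2.\tag{5}$$
Apply Cauchy–Schwarz to (4) and (5), and sum over $k$:
$$\mathbb EN\le DA\sqrt{T(5+2\nu)}.$$

Since $A\le\Gamma$, this implies $\nu^2\le5+2\nu$, so $\nu\le1+\sqrt6<7/2$. By (3), $R\le7D^2/\eta=7D\Gamma\sqrt T$. ∎

**Remark.** By (4), the expected squared displacements sum to $O(D^2)$ at every scale, as they would for a martingale in $X$. Convexity gives the iterates this regularity even when the noise is deterministic.

## 5 Applications of Algorithm `SGD`

We compute the profile in two settings, and then show that Theorem 2 is optimal for every concave profile.

### 5.1 Orthogonal and Correlated Noise

**Corollary 3.** *Suppose the noise is additive, with $\mathbb E\|\xi_t\|^2\le\sigma^2$ and $\mathbb E\langle\xi_s,\xi_t\rangle=0$ for $s\ne t$. Then `SGD` has expected error at most $7D(G+\sigma(L+1))/\sqrt T$.*

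*Proof.* Expanding $\mathbb E\|\sum_{t\in I}\xi_t\|^2$ shows that $\varphi(w)=\sigma\sqrt w$ is a profile. Thus $a_k=\sigma$ for every $k$. ∎

The same expansion handles long-range dependence. If $|\mathbb E\langle\xi_s,\xi_t\rangle|\le\sigma^2(1+|s-t|)^{-\kappa}$ with $0<\kappa<1$, then $\varphi(w)=O_\kappa(\sigma w^{1-\kappa/2})$ is a profile. The error is $O_\kappa(DG/\sqrt T+D\sigma T^{-\kappa/2})$, with no mixing assumption.

### 5.2 Single Shuffle and Random Reshuffling

Let $X\subset\mathbb R^d$ and $F=\frac1n\sum_{i=1}^n\ell_i$. Each $\ell_i$ is convex and $G$-Lipschitz, and the returned subgradients have norm at most $G$. The $T=nK$ rounds form $K$ epochs, and the observed losses in each epoch are a permutation of $\ell_1,\dots,\ell_n$.

**Theorem 4.** *Suppose each epoch's permutation is uniformly distributed. The permutations may be arbitrarily dependent, and in particular identical. Then `SGD`, with a suitable constant step size, has expected error*
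$$O\left(GD\log(2n)\sqrt{\frac{d\log(3T)}{nK}}\right).$$

*Proof.* First let $I$ be an interval of length $w$ within one epoch. For fixed $x\ne y$, the numbers $(\ell_i(x)-\ell_i(y))/\|x-y\|$ lie in $[-G,G]$. Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) gives
$$\mathbb P\left[\frac{|H_I(x)-H_I(y)|}{\|x-y\|}\ge z\right]\le2\exp\Big(-\frac{z^2}{2wG^2}\Big).$$
Take a $(D/T)$-net of $X$ with at most $(3T)^d$ points, and let $Z$ be the largest such ratio over pairs of distinct net points. Integrating the union bound gives
$$\mathbb EZ^2\le2wG^2\big(1+\ln(2(3T)^{2d})\big).$$

The function $H_I$ is $2Gw$-Lipschitz. Rounding arbitrary $x,y\in X$ to the net therefore gives
$$|H_I(x)-H_I(y)|\le Z\big(\|x-y\|+2D/T\big)+4GwD/T.$$
It follows that $\Lambda(I)\le3Z+4G\sqrt w$.

For a general interval, complete epochs contribute nothing to $H_I$. At most two pieces remain, each within one epoch, and $\Lambda$ is subadditive over these pieces. So for a universal constant $C$,
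$$\varphi(w)=CG\sqrt{d\log(3T)\min\{w,n\}}$$
is a profile. Then $A=O(G\sqrt{d\log(3T)}\log(2n))$, and Theorem 2 applies. ∎

### 5.3 Optimality for Every Concave Profile

**Theorem 5.** *Let $\varphi$ be concave and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$ and $0<\varphi(1)\le G$. For every randomized algorithm, there is an instance with additive noise, in dimension polynomial in $T$, on which*
$$\mathbb E[F(\bar x)-F^*]\ge\frac{D(G+A)}{104\sqrt T}.$$
*In this instance $F$ is $G$-Lipschitz. On every run, $\|\hat g_t\|\le G$ for all $t$, and $\|\sum_{t\in I}\xi_t\|\le\varphi(|I|)$ for all intervals $I$.*

*Proof sketch (Appendix A gives the complete proof).* In the classical hard function, each query reveals one hidden direction. We spread each gradient over many hidden directions, with one component for each scale $2^k$. This makes the minimum deeper, but would ordinarily reveal directions early. The noise prevents that by delaying the scale-$k$ component for $2^k$ rounds. The sums of the resulting errors telescope, and concavity lets us choose the sizes of the components so that together they fit under $\varphi$. ∎

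## References

- L. Bottou, F. Curtis, J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 2018.
- M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv, 2025.
- M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.
- T. Chavdarova, M. Pagliardini, S. Stich, F. Fleuret, M. Jaggi. Taming GANs with Lookahead-Minmax. *ICLR*, 2021.
- E. Chong, I.-J. Wang, S. Kulkarni. Noise conditions for prespecified convergence rates of stochastic approximation algorithms. *IEEE Trans. Inf. Theory*, 1999.
- J. Duchi, A. Agarwal, M. Johansson, M. Jordan. Ergodic mirror descent. *SIAM J. Optim.*, 2012.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- K.-S. Jun, F. Orabona. Parameter-free online convex optimization with sub-exponential noise. *COLT*, 2019.
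- P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. *ICML*, 2021.
- T. Koren, R. Livni, Y. Mansour, U. Sherman. Benign underfitting of stochastic gradient descent. *NeurIPS*, 2022.
- H. Kushner, D. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.
- Z. Liu, Z. Zhou. Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization. *ICML*, 2025.
- Y. Lu, S. Y. Meng, C. De Sa. A general analysis of example-selection for stochastic gradient descent. *ICLR*, 2022.
- A. Nedić, D. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM J. Optim.*, 2001.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.*, 1978.
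- M. Peligrad, S. Utev. A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.*, 2005.
- D. Pushkin, L. Barba. Multilayer Lookahead: a nested version of Lookahead. arXiv, 2021.
- O. Shamir. Without-replacement sampling for stochastic gradient methods. *NeurIPS*, 2016.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 1936.
- M. Zhang, J. Lucas, G. Hinton, J. Ba. Lookahead optimizer: k steps forward, 1 step back. *NeurIPS*, 2019.

## Appendix A. Complete Proof of Theorem 5

Fix weights $m_0,\dots,m_{2T-1}\ge0$ with sum $\mu>0$, and set $m_j=0$ for all other $j$. Let $e_1,\dots,e_{3T}$ be a uniformly random orthonormal system in $\mathbb R^d$. Let $X$ be the ball of radius $D/2$ about the origin of $\mathbb R^d\times\mathbb R^T$. The second factor is used only in Appendix B. Define
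$$g_i=\sum_jm_je_{i+j},\qquad F(x)=\max_{1\le i\le T+1}\big(\langle g_i,x\rangle-i\gamma\big),\qquad\gamma=\frac{D\mu}{30(T+2)\sqrt T}.$$

Let $i_t$ be the smallest maximizing index at $x_t$. Then $g_{i_t}$ is a subgradient of $F$ at $x_t$, and the noise is $\xi_t=\hat g_t-g_{i_t}$.

Call an oracle *causal* if, whenever $i_s\le s$ for all $s\le t$, its answer $\hat g_t$ is a fixed function of $i_1,\dots,i_t$ and $e_1,\dots,e_t$.

**Lemma 6.** *For some $d=O(T^4\log(2T))$, every algorithm has expected error at least $D\mu/(8\sqrt T)$ against any causal oracle.*

*Proof.* Fix the algorithm's random bits, and write $x_{T+1}$ for its output. Consider each of the $T!$ sequences $\iota=(\iota_1,\dots,\iota_T)$ with $1\le\iota_t\le t$. Let $x_t^\iota$ be the algorithm's $t$-th point when it receives the answers that the oracle prescribes for the indices $\iota$.

By causality, $x_t^\iota$ depends only on $e_1,\dots,e_{t-1}$. Conditionally on these vectors, each $e_s$ with $s\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. The standard bound on spherical caps gives
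$$\mathbb P\Big[|\langle x_t^\iota,e_s\rangle|\ge\frac\gamma{2\mu}\Big]\le2\exp\Big(-\frac{(d-T)\gamma^2}{2\mu^2D^2}\Big).$$
For a suitable $d=O(T^4\log(2T))$, a union bound over $\iota$, $t$ and $s\ge t$ shows that none of these events occurs, with probability at least $1/2$. Assume that none does.

We show by induction that $i_t\le t$. If $i_s\le s$ for all $s<t$, then $x_t=x_t^\iota$ for some $\iota$. Thus $|\langle g_i,x_t\rangle|<\gamma/2$ for every $i\ge t$. Piece $t$ of $F$ then exceeds every later piece, so $i_t\le t$.

At $t=T+1$, the same estimate gives $F(x_{T+1})\ge-(T+2)\gamma$. On the other hand, the point $u=-\frac D{2\sqrt{3T}}\sum_se_s$ lies in $X$ and has $F(u)\le-\frac{D\mu}{2\sqrt{3T}}$. So with probability at least $1/2$, the error is at least
$$\Big(\frac1{2\sqrt3}-\frac1{30}\Big)\frac{D\mu}{\sqrt T}\ge\frac{D\mu}{4\sqrt T}.$$
The error is always nonnegative, which proves the lemma. ∎

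*Proof of Theorem 5.* The noiseless oracle with $m_0=G$ and all other weights zero is causal and has $\mu=G$. We now build a causal oracle with $\mu\ge A/12$.

*Decomposing the profile.* Let $\psi$ be the piecewise linear interpolant of $\varphi$ at $0,1,2,4,\dots,2^L$. Let $p_k$ be its slope on the segment ending at $2^k$, and put $p_{L+1}=0$. Since $\varphi$ is concave and nondecreasing, $b_k:=2^k(p_k-p_{k+1})\ge0$ and
$$\psi(w)=\sum_{k=0}^Lb_k\min\{1,w2^{-k}\}\le\varphi(w)\qquad(0\le w\le2^L).$$
Equality holds at powers of two. Therefore
$$A=\sum_{k=0}^Lb_k2^{-k/2}\sum_{j=0}^L2^{-|j-k|/2}\le6\sum_{k=0}^Lb_k2^{-k/2}.$$

*The function.* Choose the weights so that $g_i=\sum_{k=0}^Lg_i^{(k)}$, where
$$g_i^{(k)}=\tfrac12b_k2^{-3k/2}\sum_{j=0}^{2^k-1}e_{i+j}.$$
Then $\mu=\frac12\sum_kb_k2^{-k/2}\ge A/12$. The norms $\|g_i^{(k)}\|=\frac12b_k2^{-k}$ sum over $k$ to $\varphi(1)/2\le G$, so $F$ is $G$-Lipschitz.

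*The oracle.* In round $t$, answer
$$\hat g_t=\sum_{k:\ 2^k<t}g^{(k)}_{i_{t-2^k}}.$$
This vector has norm at most $G$. If $i_s\le s$ for all $s\le t$, it involves only $e_1,\dots,e_{t-1}$, so the oracle is causal.

In $\sum_{t\in I}\xi_t$, the level-$k$ terms telescope, leaving at most $2\min\{|I|,2^k\}$ vectors of norm $\frac12b_k2^{-k}$. Hence, on every run,
$$\Big\|\sum_{t\in I}\xi_t\Big\|\le\psi(|I|)\le\varphi(|I|).$$

Of the two oracles, one has $\mu\ge\max\{G,A/12\}\ge(G+A)/13$. Apply Lemma 6 to it, and fix a realization of $(e_s)$ that attains the bound. ∎

## Appendix B. Necessity of the Logarithm

Theorem 5 shows that the profile $\sigma\sqrt w$ forces a logarithm. Orthogonality is a stronger assumption than having this profile, so Corollary 3 might still have been improvable. We rule this out using two classical facts about the operator norm.

- **Hilbert's inequality.** The matrix $(1/(a+b+1))_{a,b\ge0}$ has norm at most $\pi$. So does any matrix whose entries it dominates in absolute value.
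- **Parrott's theorem (1978).** If $\|(P\ \ Q)\|\le c$ and $\|\binom QS\|\le c$, then some block $Y$ satisfies $\left\|\begin{pmatrix}P&Q\\Y&S\end{pmatrix}\right\|\le c$.

**Theorem 7.** *Let $0<\sigma\le G/2$. For every randomized algorithm, there is an instance with additive noise on which*
$$\mathbb E[F(\bar x)-F^*]\ge\frac{D(G+\sigma\ln T)}{40\sqrt T}.$$
*In this instance $F$ is $G$-Lipschitz. On every run, $\|\hat g_t\|\le G$, $\|\xi_t\|\le\sigma$, and $\langle\xi_s,\xi_t\rangle=0$ for $s\ne t$.*

*Proof.* Use the function of Appendix A with $m_j=\frac\sigma{4(j+1)}$ for $0\le j<T$ and all other weights zero. Then $\mu\ge\frac\sigma4\ln T$ and $\|g_i\|\le\sigma/3$.

We build a $T\times3T$ matrix $M$ one row per round, keeping its norm at most $c=\pi\sigma/4<\sigma$. In round $t$, prescribe the entries
$$M_{ts}=-m_{s-\min\{i_t,t\}}\qquad(s>t).$$
They satisfy $|M_{ts}|\le\frac\sigma{4(s-t)}$. By Hilbert's inequality, the submatrix with rows at most $t$ and columns greater than $t$ has norm at most $c$. The first $t-1$ full rows form a matrix of norm at most $c$ by induction.

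Parrott's theorem therefore supplies entries $M_{ts}$, $s\le t$, such that the matrix $M^{(t)}$ of the first $t$ rows has norm at most $c$. Fix one such choice for each sequence $i_1,\dots,i_t$.

The matrix $C_t=\sigma^2\mathrm{Id}-M^{(t)}(M^{(t)})^\top$ is positive definite and has $C_{t-1}$ as a leading principal submatrix. Let $v_t\in\mathbb R^T$ be the last row of its lower triangular Cholesky factor, padded with zeros. Then $v_t$ depends only on $i_1,\dots,i_t$, and $v_1,\dots,v_t$ have Gram matrix $C_t$. Set
$$\xi_t=\Big(\sum_sM_{ts}e_s,\ v_t\Big)\in\mathbb R^d\times\mathbb R^T,\qquad\hat g_t=g_{i_t}+\xi_t.$$

The errors have Gram matrix $\sigma^2\mathrm{Id}$, and $\|\hat g_t\|\le4\sigma/3\le G$. When $i_t\le t$, the prescribed entries cancel every component of $g_{i_t}$ along $e_s$ with $s>t$. The oracle is therefore causal.

Either this oracle or the noiseless one has $\mu\ge\max\{G,\frac\sigma4\ln T\}\ge(G+\sigma\ln T)/5$. Lemma 6 completes the proof. ∎

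## Appendix C. Algorithm `DyadicLookahead`

In the online problem, changing losses can force gradient descent to oscillate, and the noise can align with the oscillation.

**Proposition 8.** *Let $X=[-1,1]$, $x_1=0$ and $T\ge8$. For every constant step size $\eta$, there are linear losses and additive noise with $|\hat g_t|\le1$ and $|\sum_{t\in I}\xi_t|\le\sqrt{|I|}$ on which projected gradient descent has regret at least $T^{2/3}/48$.*

*Proof.* If $\eta\le T^{-2/3}$, take $\hat g_t=-1$ and no noise. The first $\lceil T^{2/3}/2\rceil$ iterates are at most $1/2$, so the regret against $u=1$ is at least $T^{2/3}/4$.

If $\eta>1$, alternate $\hat g_t=-1,+1$ with no noise. Odd iterates are nonpositive and even iterates equal $1$, so the regret against $u=0$ is at least $\lfloor T/2\rfloor$.

Otherwise let $w=\lfloor1/\eta\rfloor\le T^{2/3}$, so that $w\eta\in[1/2,1]$. Alternate $w$ rounds of $\hat g_t=-1$ with $w$ rounds of $\hat g_t=+1$, for as many full periods as fit, and use zero losses afterwards. The periods cover at least $T/2$ rounds. During them, set
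$$\xi_t=-\frac{x_t-w\eta/2}{w\eta\sqrt w}.$$
The iterates form a triangular wave on $[0,w\eta]$, with mean $w\eta/2$ and variance at least $(w\eta)^2/12$. Thus $|\xi_t|\le1/(2\sqrt w)$ and the errors sum to zero over any $2w$ consecutive rounds of the wave. It follows that
$$\Big|\sum_{t\in I}\xi_t\Big|\le\frac{\min\{|I|,2w\}}{2\sqrt w}\le\sqrt{|I|}.$$
Each period has $\sum\hat g_tx_t=w\eta\ge0$. The regret against $u=0$ is therefore at least
$$-\sum_t\xi_tx_t\ge\frac T2\cdot\frac{w\eta}{12\sqrt w}\ge\frac{T^{2/3}}{48}.\qquad∎$$

Our algorithm damps oscillations at every scale. At the end of each dyadic interval, it moves part of the way back to where that interval began. It stores $O(\log T)$ vectors and makes one projection per round.

> **Algorithm 2: `DyadicLookahead`**
>
> Choose any $x_1\in X$ and set $\eta=D/(\Gamma\sqrt T)$. For $0\le k\le L$, set $\alpha_k=a_k/(2A)$ and $y_k=x_1$.
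>
> For $t=1,\dots,T$:
> 1. Play $x_t$, receive $\hat g_t$, and set $z=\Pi(x_t-\eta\hat g_t)$.
> 2. For each $k$ such that $2^k$ divides $t$, in increasing order, set $z\leftarrow\alpha_ky_k+(1-\alpha_k)z$.
> 3. Set $x_{t+1}=z$. For each $k$ such that $2^k$ divides $t$, set $y_k\leftarrow z$.

**Theorem 9.** *If the noise has profile $\varphi$, then `DyadicLookahead` satisfies*
$$\mathbb E[\mathrm{Regret}]\le4D(G+A)\sqrt T.$$
*Under the hypotheses of Theorem 5, this is optimal up to a universal constant.*

*Proof.* For the analysis, extend the run to $2^L$ rounds with $\hat g_t=0$. Consider a dyadic interval $I=(j2^k,(j+1)2^k]$ with first iterate $s_I$. Let $q_I$ and $z_I$ be the values of $z$ just before and just after the level-$k$ averaging step in its last round. Thus $z_I=\alpha_ks_I+(1-\alpha_k)q_I$.

Put $\beta_k=\prod_{i=0}^k(1-\alpha_i)$ and $\beta_{-1}=1$. For a dyadic interval $J$ of length $2^i$, write $\alpha_J=\alpha_i$. We claim that for every $u\in X$,
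$$\sum_{t\in I}\big(2\eta\langle\hat g_t,x_t-u\rangle-\eta^2\|\hat g_t\|^2\big)+\sum_{\text{dyadic }J\subseteq I}\alpha_J\|z_J-s_J\|^2\le\frac{\|s_I-u\|^2-\|z_I-u\|^2}{\beta_k}.\tag{6}$$

We use induction on $k$. Without the term $J=I$, the left side of (6) is at most
$$\frac{\|s_I-u\|^2-\|q_I-u\|^2}{\beta_{k-1}}.$$
For $k=0$, this holds because projection is nonexpansive. For $k\ge1$, it follows by adding (6) for the two halves $J,J'$ of $I$, since $s_J=s_I$, $z_J=s_{J'}$ and $z_{J'}=q_I$.

Expanding the squared norm of the convex combination $z_I$ gives
$$\|s_I-u\|^2-\|z_I-u\|^2=(1-\alpha_k)\big(\|s_I-u\|^2-\|q_I-u\|^2+\alpha_k\|q_I-s_I\|^2\big).$$
Divide by $\beta_k$, and use $\beta_{k-1}\le1$ and $\|q_I-s_I\|\ge\|z_I-s_I\|$. This proves (6).

Now take the blocks of Section 4 with $\theta=0$. The first member $J$ of any pair is the left half of a dyadic interval, so $z_J=x_{\max J+1}$ and $\|z_J-s_J\|=\Delta_J$. Also $\beta_L\ge1-\sum_k\alpha_k=1/2$. Applying (6) to the whole run gives
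$$\sum_{t=1}^T\langle\hat g_t,x_t-u\rangle\le\frac{D^2}\eta+\frac\eta2\sum_t\|\hat g_t\|^2-\frac1{2\eta}\sum_{\text{pairs}}\alpha_J\Delta_J^2.\tag{7}$$

The negative term pays for the noise. By the AM–GM inequality,
$$N\le\sum_{\text{pairs}}\left(\frac{\eta\,\Lambda(J')^2}{2\alpha_J}+\frac{\alpha_J(\Delta_J^2+\rho^2)}{2\eta}\right).\tag{8}$$
There are at most $T/2^k$ level-$k$ pairs. Hence
$$\mathbb E\sum_{\text{pairs}}\frac{\eta\,\Lambda(J')^2}{2\alpha_J}\le\sum_k\frac{\eta Ta_k^2}{2\alpha_k}=\eta TA^2,\qquad\sum_{\text{pairs}}\frac{\alpha_J\rho^2}{2\eta}\le\frac{D^2}{4\eta}.$$

Combine (1), Lemma 1, (7) and (8). The displacement terms cancel, and the resulting bound does not depend on $u$. Therefore
$$\mathbb E[\mathrm{Regret}]\le\frac{5D^2}{4\eta}+\eta T\Big(\frac{G^2}2+A^2\Big)+D\varphi(2^L)\le\Big(\frac54+1+\sqrt2\Big)D\Gamma\sqrt T\le4D\Gamma\sqrt T.$$

Finally, when $f_t=F$ for all $t$, averaging the iterates of any online learner gives error at most $\mathrm{Regret}/T$. Theorem 5 thus supplies the matching lower bound. ∎
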